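# Communication and Time Limits of Switching Matrix-Weighted Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article asks what matrix weights can gain over scalar weights in average consensus. We consider the memoryless discrete-time protocol in dimension $d\ge2$ on a connected undirected graph with $n$ agents. Its switching edge weights and self-weights are symmetric, positive semidefinite and designed in advance from the graph. On every graph, the least number of scalars that the busiest link must carry is, within a factor $O(\log^4 n)$, equal to $\lceil d\max_{|S|\le n/2}\sqrt{|S|}/|\partial S|\rceil$. At the largest admissible step size, rank-one weights attain this bound and reach the exact average in finite time. For commuting weights, the lower bound has $|S|$ in place of $\sqrt{|S|}$. On a square grid whose side is a power of two, the two costs are $O(d\log n)$ and $\Omega(d\sqrt n)$. On graphs of bounded degree, the least number of rounds needed to halve the disagreement is $\Theta(\lambda^{-1/2}+\delta/\lambda)$, where $\lambda$ is the algebraic connectivity and $\delta\le1/2$ is a prescribed margin on the step size. Finally, on the same grids we determine the least number of rounds for every message size, up to a logarithmic factor.

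## I. Introduction

Average consensus is a building block of distributed control, estimation and learning. In its simplest form, each agent stores only its current vector and corrects it by a weighted sum of the differences to its neighbors. With symmetric nonnegative weights, every round preserves the average and none increases the disagreement, even if some links drop out.

Replacing the scalar weights by positive semidefinite matrices keeps these properties and couples the coordinates. Conditions for agreement are known for fixed graphs [2], [3] and switching graphs [4]. Tran, Trinh and Ahn [1] treated the discrete-time protocol and observed that a low-rank switching weight compresses the message sent on its link. Wang, Ren, Yuan and Shi [5] proved linear convergence with a common, persistently exciting rank-one weight. The best expected one-round contraction of pairwise averaging on sets of coordinates is found in [6].

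These works do not determine how much compression can save in total, or whether coupled coordinates can outperform $d$ separate scalar protocols. For scalar states much more is known. Smooth time-invariant memoryless averaging needs order $n^2$ rounds on a path [7]. Extra memory gives a square-root acceleration [8], [9]. Time-varying weights give exact averaging in finite time [10]–[12]. Local stochastic schemes, however, remain subject to a conductance bound [13], [14]. We show that noncommuting positive semidefinite weights go below that bound without extra memory, and we identify the limits that replace it.

Throughout, $d\ge2$, the self-weights are positive semidefinite, and the weights may depend on the whole graph but not on the states. The results are the following.

- First, we prove lower bounds on the number of rounds and on the *load*, the number of scalars carried by the busiest link. On graphs of bounded degree, under the step-size condition of [1, Theorem 3], low-rank weights reduce the load needed to halve the disagreement by at most a constant factor.
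- Second, when the full range of step sizes is allowed, we determine the least load on every connected graph within a factor $O(\log^4n)$. It is governed by the ratio $\sqrt{|S|}/|\partial S|$. Scalar, diagonal and all other commuting weights are limited by $|S|/|\partial S|$.
- Third, on graphs of bounded degree we determine the least number of rounds within a constant factor, including its dependence on the step size. A sequence of projection weights of constant period attains the square-root acceleration.
- Finally, on square grids whose side is a power of two, shortening all messages by a factor $\omega\le n$ increases the optimal number of rounds by only $\sqrt\omega$, up to a logarithmic factor.

The protocol is classical, but several ideas come from quantum algorithms: amplitude amplification [15], the hybrid argument [16], and walks made of two reflections [17]. Dimension two is also the borderline case in quantum spatial search [18]. Borrowing occupied memory and restoring it afterwards is the idea of catalytic computation [19].

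Section II formulates the problem and Section III gives the lower bounds. Sections IV and V construct weights that meet the bounds on load and on time. Section VI contains examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

*Notation:* The standard bases of $\mathbb R^n$ and $\mathbb R^d$ are $\mathbf e_1,\dots,\mathbf e_n$ and $\mathbf u_1,\dots,\mathbf u_d$. The indicator vector of a set $S$ is $\mathbf 1_S$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $B^\dagger$ for the Moore–Penrose inverse. Projections are orthogonal and logarithms have base 2. The letter $C$ denotes absolute constants. For a unit vector $z$, put
$$H_\gamma(z):=I-2\gamma zz^\top,\qquad H(z):=H_1(z).$$

### A. Matrix-Weighted Graphs and Schedules

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ agents and maximum degree $\Delta$. For a pair $e=\{i,j\}$, let $b_e=b_{ij}=\mathbf e_i-\mathbf e_j$. The second smallest eigenvalue of $L^{\mathrm o}=\sum_{e\in\mathcal E}b_eb_e^\top$ is denoted by $\lambda$, and $\lambda\le2\Delta$. Let $\partial S$ be the set of edges with exactly one end in $S$, and define
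$$h:=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|},\qquad \iota:=\max_{0<|S|\le n/2}\frac{\sqrt{|S|}}{|\partial S|}.$$

A *schedule* assigns to each round $k$ and each edge a symmetric $d\times d$ matrix $A_{ij}(k)=A_{ji}(k)\ge0$, normalized so that
$$D_i(k):=\sum_{j\in\mathcal N_i}A_{ij}(k)\le I_d,$$
where $\mathcal N_i$ is the set of neighbors of $i$. Its Laplacian $L(k)=\sum_eb_eb_e^\top\otimes A_e(k)$ satisfies $0\le L(k)\le2I$, because $x^\top L(k)x\le2\sum_ix_i^\top D_i(k)x_i$.

### B. Problem Formulation

Each agent holds $x_i\in\mathbb R^d$, $d\ge2$, and applies the switching law of [1]:
$$x_i(k+1)=x_i(k)-\alpha\sum_{j\in\mathcal N_i}A_{ij}(k)\big(x_i(k)-x_j(k)\big),\qquad 0<\alpha\le1. \tag{1}$$
The bound on $\alpha$ keeps the self-weights $I_d-\alpha D_i(k)$ positive semidefinite. For scalar weights it gives exactly the symmetric stochastic updates. In this normalization, the rule of [1, Section III-B] for fixed graphs allows every $\alpha<1$. The switching theorem [1, Theorem 3] requires $\alpha\mu<1$, where $\mu:=\max_k\|L(k)\|$.

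Let $W_k=I-\alpha L(k)$ and $J=\frac1n\mathbf 1\mathbf 1^\top\otimes I_d$. A schedule of $T$ rounds has the transition matrix $\Phi=W_{T-1}\cdots W_0$. It is *halving* if $\|\Phi-J\|\le1/2$, and *exact* if $\Phi=J$. Repeating a halving schedule gives geometric convergence to the average.

In round $k$, each end of an edge $e$ sends $\operatorname{rank}A_e(k)$ real numbers. The *load* of the schedule is therefore
$$\Lambda:=\max_{e\in\mathcal E}\sum_{k<T}\operatorname{rank}A_e(k)\le dT.$$
The problem is to find the least load and the least number of rounds of a halving schedule.

## III. Limits of Consensus under Symmetric Matrix Weights

The first result applies to every graph and every step size in (1).

**Theorem 1.** *Every halving schedule satisfies:*

*i) $\Lambda\ge d\iota/4$.*

*ii) $T\Lambda\ge d/(8\lambda)$, and hence $T\ge(8\lambda)^{-1/2}$.*

*iii) $\Lambda\ge(2-\alpha\mu)d/(4\lambda)$, and hence $T\ge(1-\alpha)/(2\lambda)$.*

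*iv) If all its weights commute with one another, then $\Lambda\ge d/(4h)$ and $T\ge1/(4h)$.*

*Proof:* See Appendix A. ∎

**Remark 1.** If $\alpha\mu\le1$, part iii) gives $\Lambda\ge d/(4\lambda)$. The constant weights $A_e=I_d/\Delta$ with $\alpha=1/3$ already halve the disagreement with load $d\lceil3\Delta/\lambda\rceil$. For bounded degree, small steps thus leave room for only a constant saving. Part iv) is the usual conductance bound. To go below both bounds, the step must be large and the weights must not commute.

## IV. Consensus under Rank-One Matrix Weights

In this section $\alpha=1$. We show that Theorem 1 i) is nearly attained on every graph.

### A. Consensus Law

An *exchange* on a pair $\{i,j\}$, with unit direction $u\in\mathbb R^d$ and strength $\gamma\in[0,1]$, is the map $H_\gamma(b_{ij}\otimes u/\sqrt2)$. If $\{i,j\}$ is an edge, it is one round of (1) with the single weight $A_{ij}=\gamma uu^\top$. An exchange of strength 1 is called a *swap*, since it interchanges the $u$-components of $x_i$ and $x_j$.

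For an orthogonal matrix $U$,
$$H_\gamma(z)=U^\top H_\gamma(Uz)\,U. \tag{2}$$
If $U$ is a product of swaps, then $U^\top$ is the same product in reverse order.

**Lemma 1.** *i) If $\|z\|=\|z'\|$ and $z-z'=b_{ij}\otimes w\ne0$, then one swap on $\{i,j\}$ maps $z$ to $z'$.*

*ii) An exchange on $\{i,j\}$ is a product of exchanges with the same direction on the edges of any given path from $i$ to $j$, each edge being used at most twice. For a swap, all the factors are swaps.*

*Proof:* For i), use the reflection $H((z-z')/\|z-z'\|)$. For ii), let $\{i',j\}$ be the last edge of the path. Swaps in direction $u$ along the other edges map $b_{ij}\otimes u$ to $b_{i'j}\otimes u$. Now apply (2). ∎

### B. Geometric Interpretation

A running sum is the cheap way to collect data along a path. Scalar stochastic updates cannot form one, since they keep all values within their initial range. Lemma 1 i) shows that a swap can form it, provided the total norm stays fixed. We keep the norm fixed by letting a vector in a second coordinate travel with the running sum and make up the difference. The computation is then reversed, which restores the data in that coordinate.

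**Lemma 2.** *Let $\psi\perp\mathbf 1$ be a unit vector supported on distinct agents $v_1,\dots,v_s$. Suppose that the partial sums $\sigma_t=\psi_{v_1}+\dots+\psi_{v_t}$ satisfy $|\sigma_t|\le q$ for an integer $q\ge1$. Let $u,w\in\mathbb R^d$ be orthonormal and let $\gamma\in[0,1]$.*

*Then $H_\gamma(\psi\otimes u)$ is a product of exchanges on the pairs $\{v_t,v_{t+1}\}$, with directions in $\operatorname{span}\{u,w\}$, in which each pair occurs at most $17q$ times. One factor has strength $\gamma$ and the others are swaps.*

*Proof:* Put
$$y_t=\sigma_t\mathbf e_{v_t}+\sum_{j>t}\psi_{v_j}\mathbf e_{v_j},\qquad a_t=b_{v_tv_{t+1}}\otimes w/\sqrt2 .$$
Then $y_1=\psi$, $y_s=0$, $y_t-y_{t+1}=\sigma_tb_{v_tv_{t+1}}$ and $\|y_t\|^2\le1+q^2$.

Let $\theta=\pi/(4q)$. We have $(1+q^2)\sin^2\theta\le1$, with equality for $q=1$ and by $\sin\theta\le\theta$ for $q\ge2$. Hence $c_t=(1-\|y_t\|^2\sin^2\theta)^{1/2}$ is real. By Lemma 1 i), at most one swap on $\{v_t,v_{t+1}\}$ performs the following step between unit vectors:
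$$\sin\theta\;y_t\otimes u+c_ta_t\ \longmapsto\ \sin\theta\;y_{t+1}\otimes u+c_{t+1}a_t. \tag{3}$$
If $t\le s-2$, follow it by swaps in direction $w$ on $\{v_{t+1},v_{t+2}\}$ and then on $\{v_t,v_{t+1}\}$. These replace $a_t$ by $a_{t+1}$ and fix $y_{t+1}\otimes u$.

Doing this for $t=1,\dots,s-1$ maps $z:=\sin\theta\,\psi\otimes u+\cos\theta\,a_1$ to $a_{s-1}$, and uses each pair at most three times. By (2), $H(z)$ is a product of swaps that uses each pair at most seven times.

The matrix $H(z)H(a_1)$ rotates the plane of $a_1$ and $\psi\otimes u$ by $2\theta$, from $a_1$ towards $\psi\otimes u$. Its $q$th power $Y$ therefore maps $a_1$ to $\psi\otimes u$. Thus $H_\gamma(\psi\otimes u)=YH_\gamma(a_1)Y^\top$, which uses each pair at most $16q+1$ times. ∎

Lemma 2 is an identity between matrices, so it holds whatever the agents store in the borrowed direction $w$. It yields a complete description of what the protocol can compute, analogous to the factorization of unitary maps into two-mode operations [20].

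**Theorem 2.** *Let $\mathcal G$ be connected, $d\ge2$ and $\alpha=1$. A matrix $\Phi$ is the transition matrix of a finite schedule if and only if $\Phi J=J\Phi=J$ and $\|\Phi\|\le1$. Weights of rank at most one suffice.*

*Proof:* See Appendix B. ∎

### C. Load Analysis

Since $H_{1/2}(z)$ removes the component along $z$, we reach the average by applying Lemma 2 to an orthonormal basis of the disagreement space. A Haar vector on $s$ agents has entries of order $s^{-1/2}$. Removing it requires moving a total amount of only about $\sqrt s$, which is the source of the square root in $\iota$.

**Theorem 3.** *Let $\mathcal G$ be any connected graph, $d\ge2$ and $\alpha=1$. There is an exact schedule with weights of rank at most one and load at most $C\lceil d\iota\rceil\log^4n$. Consequently, the least load $\Lambda^*$ over halving schedules, or over exact schedules, satisfies*
$$\tfrac14\lceil d\iota\rceil\le\Lambda^*\le C\lceil d\iota\rceil\log^4n .$$
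*If $\mathcal G$ is a tree, the upper bound improves to $Cd(\iota+\log n)$.*

*Proof:* See Appendix C. ∎

**Remark 2.** If an exact schedule of $T$ rounds is run with $\alpha=1-\delta$, each factor changes by at most $2\delta$ in norm, so $\|\Phi-J\|\le2\delta T$. The same load therefore suffices for halving whenever $\alpha<1$ is close enough to 1.

## V. Consensus under Periodic Projection Weights

We now minimize the number of rounds. The schedule is periodic, and the step size supplies all the damping.

### A. Consensus Law

The design rests on replacing the Laplacian by a sum of two projections, each with a local orthonormal basis.

**Lemma 3.** *Let $\mathcal G$ be connected and $\Delta\ge2$. There are projections $P,Q$ on $\mathbb R^n$ with $P\mathbf 1=Q\mathbf 1=0$ such that:*

*i) $x^\top(P+Q)x\ge\lambda\|x\|^2/(65\Delta^3)$ for all $x\perp\mathbf 1$.*

*ii) The ranges of $P$ and $Q$ have orthonormal bases in which each vector is supported in an assigned connected set of at most $\Delta^C$ agents. Each agent lies in the sets assigned to at most $\Delta^C$ vectors.*

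*Proof:* See Appendix D. ∎

By Lemmas 1 and 2, the reflections $(I-2P)\otimes I_d$ and $(I-2Q)\otimes I_d$ can each be written as at most $\Delta^C$ rounds of simultaneous swaps. The agents repeat these two sequences of weights, but apply them with a step size $\alpha<1$.

### B. Convergence Analysis

With $\alpha<1$ every swap is slightly incomplete, so the two reflections are no longer reproduced exactly. The next lemma shows that this error acts as damping. For $p=2$ it reflects the classical acceleration by over-relaxation [21].

**Lemma 4.** *Let $P,Q,\Pi_1,\dots,\Pi_p$ be projections on a Euclidean space, with $P+Q\ge\nu I$ and $0<\nu\le1$. Suppose that, for some $m$,*
$$(I-2\Pi_m)\cdots(I-2\Pi_1)=I-2P,\qquad (I-2\Pi_p)\cdots(I-2\Pi_{m+1})=I-2Q .$$
*For $0<\varepsilon\le1/2$, let $M=(I-2(1-\varepsilon)\Pi_p)\cdots(I-2(1-\varepsilon)\Pi_1)$. Then $\|M^t\|\le1/2$ for every integer $t\ge15p(1/\varepsilon+\varepsilon/\nu)$.*

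*Proof:* See Appendix E. ∎

**Theorem 4.** *Let $\mathcal G$ be connected, $\Delta\ge2$ and $d\ge2$. There is a schedule of period at most $\Delta^C$, all of whose weights are projections, with the following property. For every $\alpha=1-\delta$ with $0<\delta\le1/2$, there is $T\le\Delta^C(1/\delta+\delta/\lambda)$ such that every solution of (1) satisfies*
$$\|x(k)-Jx(0)\|\le2^{-\lfloor k/T\rfloor}\|x(0)-Jx(0)\| .$$
*Consequently, for $0\le\delta\le1/2$, the least number of rounds $T^*$ of a halving schedule with $\alpha\le1-\delta$ satisfies*
$$\frac16\Big(\frac1{\sqrt\lambda}+\frac\delta\lambda\Big)\le T^*\le\Delta^C\Big(\frac1{\sqrt\lambda}+\frac\delta\lambda\Big).$$

*Proof:* See Appendix F. ∎

For bounded degree, the accelerated time $\Theta(\lambda^{-1/2})$ is thus available exactly when the margin $\delta$ is $O(\sqrt\lambda)$.

### C. Consensus with Messages of Limited Size

Theorem 1 ii) imposes a trade-off between load and time. On grids we can follow this trade-off over its whole range.

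**Theorem 5.** *Let $\mathcal G$ be the $\sqrt n\times\sqrt n$ grid, where $\sqrt n\ge2$ is a power of two, and let $d\ge2$ and $\alpha=1$.*

*i) There is an exact schedule with weights of rank at most one and load at most $17d\log n$.*

*ii) Let $r\in\{1,\dots,d\}$ and $\omega=d/r$. The least number of rounds $T_r^*$ of a halving schedule whose weights have rank at most $r$ satisfies*
$$C^{-1}(\sqrt{\omega n}+\omega)\le T_r^*\le C(\sqrt{\omega n}+\omega)\log n .$$

*Proof:* See Appendix G. ∎

**Remark 3.** For $\omega\le n$, compression by a factor $\omega$ lowers the traffic $rT_r^*$ by a factor $\sqrt\omega$, up to $O(\log n)$. This quantifies the benefit suggested in [1, Remark 2]. With commuting weights, Theorem 1 iv) gives $rT\ge d\sqrt n/8$ for every $r$.

## VI. Examples

### A. A Running Sum on Four Agents

Take a path of four agents, $d=2$, $\psi=\frac12(1,1,-1,-1)^\top$ and $q=1$. We write the agents' vectors as columns and scale by $\sqrt8$. A single arrow is a swap (3), and a double arrow is the pair of swaps that follows it:
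$$\begin{bmatrix}1&1&-1&-1\\ \sqrt2&-\sqrt2&0&0\end{bmatrix}\to
\begin{bmatrix}0&2&-1&-1\\ 1&-1&0&0\end{bmatrix}\Rightarrow
\begin{bmatrix}0&2&-1&-1\\ 0&1&-1&0\end{bmatrix}$$
$$\to\begin{bmatrix}0&0&1&-1\\ 0&\sqrt3&-\sqrt3&0\end{bmatrix}\Rightarrow
\begin{bmatrix}0&0&1&-1\\ 0&0&\sqrt3&-\sqrt3\end{bmatrix}\to
\begin{bmatrix}0&0&0&0\\ 0&0&2&-2\end{bmatrix}.$$
Every array has zero row sums and squared norm 8. The first coordinate of agent 2 reaches the value 2, outside the initial range $[-1,1]$.

### B. Three Families of Graphs

The table lists the cost of halving the disagreement. It follows from Remark 1, Theorems 1 and 3–5, and the standard orders $\lambda\asymp n^{-2},n^{-1},n^{-1}$ for the three families.

| | Path | Complete binary tree | Grid of Theorem 5 |
|---|---|---|---|
| Load with $\alpha\mu\le1$ | $\Theta(dn^2)$ | $\Theta(dn)$ | $\Theta(dn)$ |
| Load with commuting weights | $\Omega(dn)$ | $\Omega(dn)$ | $\Omega(d\sqrt n)$ |
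| Least load | $\Theta(d\sqrt n)$ | $\Theta(d\sqrt n)$ | $\Omega(d)$ and $O(d\log n)$ |
| Rounds with commuting weights | $\Omega(n)$ | $\Omega(n)$ | $\Omega(\sqrt n)$ |
| Least number of rounds | $\Theta(n)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |

## VII. Conclusion

For the switching protocol (1) with $d\ge2$, we determined the least load on every connected graph up to a polylogarithmic factor. We also determined the least number of rounds on graphs of bounded degree up to a constant factor. In both respects, noncommuting weights can beat all commuting ones by a power of $n$.

The schedules use knowledge of the graph and a common clock, and the load counts real numbers rather than bits. The lower bounds are specific to (1). An unrestricted algorithm can sum and broadcast along a spanning tree with load $O(d)$. A distributed design of the weights and the removal of the logarithmic factors remain open.

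## Appendix

### A. Proof of Theorem 1

We use $\|W_k\|\le1$ and $\operatorname{tr}A_e(k)\le\operatorname{rank}A_e(k)$. The latter follows from $0\le A_e(k)\le I_d$. The bounds on $T$ alone follow from $\Lambda\le dT$ and $\mu\le2$.

*i)* Let $0<|S|\le n/2$, $f=\mathbf 1_S-\frac{|S|}n\mathbf 1$ and $F=f\otimes I_d$. Then $\|f\|^2\ge|S|/2$ and $JF=0$. Since the schedule is halving, all $d$ singular values of $(I-\Phi)F$ are at least $\|f\|/2$. Moreover,
$$I-\Phi=\sum_{k<T}W_{T-1}\cdots W_{k+1}\,\alpha L(k),\qquad L(k)F=\sum_{e\in\partial S}\pm\,b_e\otimes A_e(k).$$
Therefore
$$\frac{d\sqrt{|S|}}{2\sqrt2}\le\|(I-\Phi)F\|_*\le\sqrt2\sum_{k<T}\sum_{e\in\partial S}\operatorname{tr}A_e(k)\le\sqrt2\,\Lambda|\partial S| .$$

*ii)* Let $f$ be a unit eigenvector of $L^{\mathrm o}$ for $\lambda$. Start (1) at $z=f\otimes\mathbf u_c$ and put $g_k=z-x(k)$. Then
$$g_0=0,\qquad g_{k+1}=W_kg_k+\alpha L(k)z,\qquad \|g_T\|\ge1/2 .$$
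The numbers $E_c=\sum_{k<T}\alpha z^\top L(k)z$ satisfy
$$\sum_{c=1}^dE_c=\alpha\sum_e(b_e^\top f)^2\sum_{k<T}\operatorname{tr}A_e(k)\le\lambda\Lambda. \tag{4}$$
Since $(\alpha L(k))^2\le2\alpha L(k)$, we have $\frac14\le\big(\sum_k\|\alpha L(k)z\|\big)^2\le2TE_c$. Sum over $c$ and use (4).

*iii)* We may assume $\alpha\mu<2$. For real $a,b$ and $0\le l<2$, the Cauchy–Schwarz inequality and $(1-l)^2+l(2-l)=1$ give
$$\big((1-l)a+lb\big)^2\le a^2+\frac{l\,b^2}{2-l}.$$
In an eigenbasis of $\alpha L(k)$, this yields
$$\|g_{k+1}\|^2\le\|g_k\|^2+\frac{\alpha z^\top L(k)z}{2-\alpha\mu}.$$
Hence $E_c\ge(2-\alpha\mu)/4$, and (4) applies again.

*iv)* Choose the basis $\mathbf u_c$ to diagonalize all the weights, and start at $\mathbf 1_S\otimes\mathbf u_c$. Then $x(k)=y(k)\otimes\mathbf u_c$, where $y(k)$ evolves by symmetric stochastic matrices and so has entries in $[0,1]$. With $f$ as in i),
$$\frac{|S|}4\le(f\otimes\mathbf u_c)^\top(I-\Phi)(f\otimes\mathbf u_c)=\mathbf 1_S^\top\big(y(0)-y(T)\big)\le\sum_{k<T}\sum_{e\in\partial S}\mathbf u_c^\top A_e(k)\mathbf u_c .$$
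Summing over $c$ gives $d|S|/4\le\Lambda|\partial S|$. ∎

### B. Proof of Theorem 2

Each $W_k$ has the stated properties, and so does any product of them.

Conversely, let $z=\sum_c\psi_c\otimes\mathbf u_c$ be a unit vector in $\ker J$, and fix an edge $e$. For each $c$, either $\psi_c=\|\psi_c\|b_e/\sqrt2$, or a reflection $H(\psi)$ with $\psi\perp\mathbf 1$ maps $\psi_c$ to this vector. The matrix $H(\psi\otimes\mathbf u_c)$ fixes the other terms of $z$. By Lemmas 1 and 2, it is a product of swaps on edges.

A product of swaps on edges therefore maps $z$ to $b_e\otimes u/\sqrt2$ for some unit vector $u$. By (2), every $H_\gamma(z)$ with $z\in\ker J$ and $\gamma\in[0,1]$ is a product of exchanges on edges.

Now take a polar decomposition of the restriction of $\Phi$ to $\ker J$. The orthogonal factor is a product of reflections $H(z)$. The other factor has eigenvalues in $[0,1]$, so it is a product of matrices $H_\gamma(z)$ with $\gamma\in[0,1/2]$. ∎

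### C. Proof of Theorem 3

The lower bound follows from Theorem 1 i), because $\Lambda$ is an integer.

A set *separates* a pair if it contains exactly one of its two elements. We use the following theorem of Räcke [22]; see [23] for a sharper version.

*Every connected graph has a laminar family $\mathcal F$ of vertex sets with this property. Suppose that each $S\in\mathcal F$ separates at most $\kappa|\partial S|$ pairs of a given list. Then one unit of flow can be sent between the vertices of every listed pair, simultaneously, with at most $C\kappa\log^3n$ units on each edge.*

Since $\mathcal F$ is laminar, we can number the agents so that all its members are intervals.

*1) The basis.* Starting from $\{1,\dots,n\}$, recursively split each interval $K$ of size $s\ge2$ into intervals $K'$ and $K''$ of sizes $a=\lceil s/2\rceil$ and $b=\lfloor s/2\rfloor$. The $n-1$ vectors
$$\psi_K=\sqrt{ab/s}\,\big(\mathbf 1_{K'}/a-\mathbf 1_{K''}/b\big)$$
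form an orthonormal basis of $\mathbf 1^\perp$. Hence
$$J=\prod_K\prod_{c=1}^dH_{1/2}(\psi_K\otimes\mathbf u_c). \tag{5}$$

*2) Ordering each support.* Let $\ell=\lfloor\sqrt s\rfloor$. Cut $K'$ and $K''$ into consecutive blocks of length $\ell$, the last block of each being possibly shorter. List the agents of $K$ by taking blocks alternately from $K'$ and $K''$, beginning with $K'$ and reading each block in increasing order.

An initial segment of the list contains $i$ agents of $K'$ and $j$ agents of $K''$, with $0\le i-j\le\ell$. Then
$$\frac ia-\frac jb=\frac{i-j}a-\frac{j(a-b)}{ab}\in\Big[-\frac1a,\frac\ell a\Big].$$
The partial sums of $\psi_K$ are thus at most $\ell/\sqrt s\le1$ in absolute value. By Lemma 2, each factor in (5) is a product of exchanges on consecutive pairs of this list, with at most 17 exchanges on each pair.

*3) Counting separated pairs.* Let $S$ be an interval other than $\emptyset$ and $\mathcal V$. Let $S_0$ be the smaller of $S$ and $\mathcal V\setminus S$, and put $m=|S_0|$. At each depth of the recursion, at most two intervals $K$ meet both $S$ and its complement. Only these contribute separated pairs.

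Fix such a $K$. Pairs inside a block consist of consecutive integers, so $S$ separates at most two of them. Any other separated pair joins two blocks, one of which meets $S_0$, and each block takes part in at most two such pairs. Each of $S_0\cap K'$ and $S_0\cap K''$ is a union of at most two intervals, so at most $\min(m,s)/\ell+8$ blocks meet $S_0$. Since $\ell\ge\sqrt s/2$, the list of $K$ has at most
$$18+4\min\{\sqrt s,\ m/\sqrt s\}$$
separated pairs.

At depth $t$, the size $s$ is within a factor two of $n/2^t$. Summing the two geometric series, for $s\le m$ and for $s>m$, shows that the number of exchanges separated by $S$ is at most
$$Cd(\sqrt m+\log n). \tag{6}$$
Since $1\le\sqrt m\le\iota|\partial S|$, this is at most $Cd\iota|\partial S|\log n$.

*4) Routing.* Räcke's theorem gives flows for all the exchanges, with at most $\Gamma=Cd\iota\log^4n$ units on each edge. As in [24], decompose each flow into paths and choose one path for each exchange, independently and with probability equal to its flow.

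The number $Z_e$ of chosen paths through $e$ is a sum of independent indicators with mean at most $\Gamma$. The Chernoff bound gives $\Pr(Z_e\ge t)\le2^{-t}$ for $t\ge6\Gamma$. There are fewer than $n^2$ edges, so some choice has $Z_e\le6\Gamma+2\log n$ for all $e$.

Replace each exchange by the product in Lemma 1 ii), and perform one factor per round. The resulting schedule is exact and has load at most $12\Gamma+4\log n$.

For a tree, number the agents in depth-first order. Each edge then cuts off an interval $S$ with $|\partial S|=1$. Routing along the unique paths and using (6) gives load at most $Cd(\iota+\log n)$. ∎

### D. Proof of Lemma 3

We use the following theorem of Kyng, Luh and Song [25, Theorem 1.4], which strengthens a result of Marcus, Spielman and Srivastava [26].

*Let $\xi_e$ be finitely many independent scalar random variables with finite support, let $z_e$ be vectors, and put $\sigma^2=\|\sum_e\operatorname{Var}(\xi_e)(z_ez_e^\top)^2\|$. Then some outcome satisfies $\|\sum_e(\xi_e-\mathbb E\xi_e)z_ez_e^\top\|\le4\sigma$.*

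Set $N=2^{14}\Delta^2$, $\rho=1/(8\Delta^2)$ and $\eta=8/N=\rho/256$. If $n\le\Delta N$, take $P=0$ and $Q=I-\mathbf 1\mathbf 1^\top/n$. Assume now that $n>\Delta N$.

*1) Clusters.* Root a spanning tree at a leaf. While at least $N$ vertices remain, remove a minimal subtree of descendants with at least $N$ vertices. It has at most $1+(\Delta-1)(N-1)$ vertices. Add the final remainder to the last subtree removed. This partitions $\mathcal V$ into connected *clusters* with sizes in $[N,\Delta N]$. Let $Q$ be the projection onto the vectors whose sum on every cluster is zero.

*2) Selecting edges.* Contract the clusters and delete loops. The resulting multigraph has degrees at most $\Delta^2N$ and Laplacian $L'=\sum_eb'_eb_e'^\top$. Put $v_e=(L'^\dagger)^{1/2}b'_e$, so that $\sum_ev_ev_e^\top$ is the projection onto the range of $L'$. Call $e$ *heavy* if $\|v_e\|^2>\eta$, and *light* otherwise.

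If a set $F$ of heavy edges touches $t$ clusters, then $\sum_{e\in F}v_ev_e^\top\le I$ has rank at most $t$. Taking traces gives $|F|\le t/\eta$. By Hall's theorem, each heavy edge can be given an *owner* $o(e)$ among its two ends so that no cluster owns more than $1/\eta=N/8$ of them.

Give each light edge either end as its owner. Let $z_e$ be $v_e$ stacked on $(\Delta^2N)^{-1/2}$ times the coordinate vector of the cluster $o(e)$. Then $\|z_e\|^2\le2\eta$. Also $\sum_{\text{light}}z_ez_e^\top\le2I$, since both of its diagonal blocks are at most $I$.

Apply the quoted theorem to Bernoulli variables of mean $\rho$ on the light edges. Here $\sigma^2\le4\rho\eta$, so $4\sigma\le\rho/2$. *Retain* all heavy edges and the light edges with $\xi_e=1$. The first diagonal block gives
$$\sum_{e\text{ retained}}b'_eb_e'^\top\ge\frac\rho2L'. \tag{7}$$
The second shows that each cluster owns at most $\frac32\rho\Delta^2N=3N/16$ retained light edges. It therefore owns at most $5N/16$ retained edges in all.

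*3) The projection $P$.* For every retained edge $e$ and each of its two ends $K$, choose a vector $g_{K,e}$ of zero sum supported on $o(e)$. All these vectors can be chosen orthonormal, because a cluster must supply at most $5N/8\le N-1$ of them.

Let $\mathcal H_K$ be the span of $\mathbf 1_K$ and the vectors $g_{K,e}$ for the $t_K$ retained edges at $K$. These spaces are mutually orthogonal, and $\dim\mathcal H_K=t_K+1$. Since $t_K\le\Delta|K|$, there is an orthonormal basis of $\mathcal H_K$ in which $\mathbf 1_K$ has coordinates
$$\big(\Delta^{-1/2},\dots,\Delta^{-1/2},\sqrt{|K|-t_K/\Delta}\big).$$
Label its first $t_K$ vectors $f_{K,e}$. For a retained edge $e$ with ends $K$ and $K'$, put
$$\phi_e=(f_{K,e}-f_{K',e})/\sqrt2,\qquad P=\sum_{e\text{ retained}}\phi_e\phi_e^\top .$$
The $\phi_e$ are orthonormal, so $P$ is a projection. If $y$ takes a constant value $y_K$ on each cluster $K$, then $\phi_e^\top y=(y_K-y_{K'})/\sqrt{2\Delta}$. In particular $P\mathbf 1=0$, and (7) gives
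$$\|Py\|^2\ge\frac{y^\top L^{\mathrm o}y}{32\Delta^3}.$$

For $x\perp\mathbf 1$, apply this to $y=x-Qx$, which is also orthogonal to $\mathbf 1$. Since $\|Py\|^2\le2\|Px\|^2+2\|Qx\|^2$,
$$\|x\|^2=\|y\|^2+\|Qx\|^2\le\Big(\frac{64\Delta^3}\lambda+1\Big)x^\top(P+Q)x .$$
As $\lambda\le\Delta^3$, this proves i).

For ii), choose a basis of the range of $Q$ cluster by cluster. Assign to $\phi_e$ the union of its two end clusters and all clusters adjacent to them. The cluster sizes and the degrees of the contracted graph are bounded by powers of $\Delta$, so ii) follows. ∎

### E. Proof of Lemma 4

*1) An inequality for the undamped motion.* Put $R_1=I-2P$, $R_2=I-2Q$ and $U=R_2R_1$. The matrices $B=P-Q$ and $K=I-P-Q$ satisfy the standard identities [27]
$$B^2+K^2=I,\qquad BK=-KB,$$
and $R_1=K-B$, $R_2=K+B$. Hence $\ker B$ and its orthogonal complement are invariant under $P$ and $Q$. On $\ker B$ we have $P=Q$ and $P+Q>0$, so $P=Q=I$ there.

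On the complement, $B$ is invertible and $K$ is similar to $-K$. Since $K\le(1-\nu)I$, it follows that $\|K\|\le1-\nu$ and $B^2\ge\nu I$ there. Thus $X:=B^\dagger$ satisfies $\|X\|\le\nu^{-1/2}$. On the same subspace, $KXK=-X+B$, which gives
$$R_2XR_2=-X+2R_2,\qquad R_1XR_1=-X-2R_1,$$
and therefore
$$U^\top XU-X=4(I-P-R_1QR_1).$$
On $\ker B$, the left side is $0$ and the right side is $-4I$. So for every $x$,
$$4\|x\|^2\le(Ux)^\top X(Ux)-x^\top Xx+\|x-R_1x\|^2+\|R_1x-Ux\|^2. \tag{8}$$

*2) One damped period.* Let $z_0=x$ and $z_j=(I-2\Pi_j)z_{j-1}+2\varepsilon\Pi_jz_{j-1}$, so that $z_p=Mx$. Put $s=\sum_j\|\Pi_jz_{j-1}\|$. Then
$$\|x\|^2-\|Mx\|^2=4\varepsilon(1-\varepsilon)\sum_j\|\Pi_jz_{j-1}\|^2\ge\frac{2\varepsilon s^2}p. \tag{9}$$
The matrices $I-2\Pi_j$ are orthogonal, so $\|z_m-R_1x\|$ and $\|Mx-Ux\|$ are at most $2\varepsilon s$. Also $\|z_j-x\|\le2(1-\varepsilon)s$ for every $j$. It follows that $\|x-R_1x\|\le2s$ and $\|x-Ux\|\le2s$, and so $\|R_1x-Ux\|\le4s$. Moreover,
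$$(Ux)^\top X(Ux)-(Mx)^\top X(Mx)\le\frac{4\varepsilon s\|x\|}{\sqrt\nu}\le\|x\|^2+\frac{4\varepsilon^2s^2}\nu .$$

Substitute these bounds in (8) and use (9). For the Lyapunov function
$$V(x)=p\Big(\frac{10}\varepsilon+\frac{2\varepsilon}\nu\Big)\|x\|^2-x^\top Xx,$$
we obtain $V(x)-V(Mx)\ge3\|x\|^2$.

*3) Summation.* Sum over $t$ periods, using $\|M\|\le1$ and $2\nu^{-1/2}\le1/\varepsilon+\varepsilon/\nu$. This gives
$$3t\|M^tx\|^2\le11p\Big(\frac1\varepsilon+\frac\varepsilon\nu\Big)\|x\|^2 .$$
The lemma follows since $11/45<1/4$. ∎

### F. Proof of Theorem 4

Take $P$ and $Q$ from Lemma 3. The matrix $(I-2P)\otimes I_d$ is the product of the commuting reflections $H(\psi\otimes\mathbf u_c)$, where $\psi$ runs over the local basis and $c=1,\dots,d$.

Suppose that the set assigned to $\psi$ has $s$ agents. Apply Lemma 2 to any ordering of them, with $\gamma=1$, $q=\lceil\sqrt s\rceil$ and $w=\mathbf u_{c+1}$, indices being taken modulo $d$. Then apply Lemma 1 ii) with paths inside the assigned set. This writes the reflection as at most $\Delta^C$ swaps on edges.

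Say that two reflections conflict if their assigned sets intersect and their pairs $\{c,c+1\}$ also intersect. Each conflicts with at most $\Delta^C$ others. Greedy coloring splits them into at most $\Delta^C$ classes without conflicts. Swaps that belong to different reflections of one class commute, so the reflections of a class can be executed in parallel.

Two swaps in the same round act on disjoint pairs of agents or have orthogonal directions. Hence each $A_e(k)$, each $D_i(k)$ and $\Pi_k=L(k)/2$ is a projection.

Treat $Q$ in the same way, and repeat the resulting $p\le\Delta^C$ rounds periodically. On $\ker J$, Lemma 4 applies to $P\otimes I_d$ and $Q\otimes I_d$ with $\nu=\lambda/(65\Delta^3)$ and $\varepsilon=\delta$. Since no round increases the disagreement, the first claim holds with $T=p\lceil15p(1/\delta+\delta/\nu)\rceil$.

For the upper bound on $T^*$, use the margin $\max\{\delta,\min(1/2,\sqrt\lambda)\}$ and recall that $\lambda\le2\Delta$. The lower bound follows by averaging the bounds on $T$ in Theorem 1 ii) and iii). ∎

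### G. Proof of Theorem 5

The grid has $\lambda\le\pi^2/n$, and a corner vertex shows that $\iota\ge1/2$. Since $\Lambda\le rT$, Theorem 1 i) and ii) give the lower bound in ii).

*1) Averaging on tiles.* Let $\ell\ge2$ be a power of two. Consider a tiling by rectangles whose sides are powers of two, are at most $\ell$, and have ratio at most two. Let $\Pi$ be the projection that averages on each tile.

Recursively halve each $a\times b$ rectangle, $b\le a\le2b$, by cutting its sides of length $a$, until single agents remain. The ratio of the sides stays at most two. The vectors equal to $\pm(ab)^{-1/2}$ on the two halves form an orthonormal basis of the range of $I-\Pi$.

Traverse a rectangle back and forth along its rows of length $a$. This is a path in the grid. Every row has sum zero, so the partial sums are at most $\frac12\sqrt{a/b}\le1$ in absolute value. Lemma 2 applies with $q=1$.

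For one coordinate, all rectangles at one depth can thus be treated in parallel in at most $17\ell^2$ rounds, each edge being used at most 17 times. There are at most $2\log\ell$ depths. Taking a single tile and $\gamma=1/2$, and treating the coordinates one after another, proves i).

*2) Pipelining.* Let coordinate $c$ borrow coordinate $c+1$ modulo $d$. Split the coordinates into at most three classes, within each of which these pairs are disjoint. For one depth and one class, use the same timetable for every coordinate, and start $r$ new coordinates in each round.

This takes at most $17\ell^2+\lceil\omega\rceil$ rounds, with at most $17r$ exchanges on an edge in any round. Simultaneous exchanges at an agent have orthogonal directions. All exchanges in a round therefore commute, and $D_i(k)\le I_d$. Splitting each round into 17 rounds makes all ranks at most $r$. Thus, for any $\gamma\in[0,1]$,
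$$\big(I-2\gamma(I-\Pi)\big)\otimes I_d\quad\text{is realized in at most }C(\ell^2+\omega)\log\ell\text{ rounds}. \tag{10}$$
If $\omega\ge n/4$, a single tile and $\gamma=1/2$ prove ii).

*3) Two tilings.* Let $\omega<n/4$. Take the least power of two $\ell\ge2$ with $\ell^2\ge\omega$. Then $\ell^2\le4\omega$ and $\ell\le\sqrt n/2$. Let $\Pi'$ average on the aligned $\ell\times\ell$ tiles. Let $\Pi''$ average on the tiles shifted by $(\ell/2,\ell/2)$ and truncated at the boundary. Put $P=I-\Pi'$ and $Q=I-\Pi''$.

For $x\perp\mathbf 1$, let $y=\Pi'x$, with value $y_K$ on the aligned tile $K$. Two adjacent aligned tiles overlap a common shifted tile, and each overlap contains $\ell^2/4$ agents. Compare their values through the average of $x$ on that shifted tile. Each overlap is used at most twice, so
$$\sum_{K\sim K'}(y_K-y_{K'})^2\le\frac{16}{\ell^2}\|\Pi'x-\Pi''x\|^2\le\frac{32}{\ell^2}\,x^\top(P+Q)x .$$
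The grid of aligned tiles has algebraic connectivity $4\sin^2\!\big(\pi\ell/(2\sqrt n)\big)\ge4\ell^2/n$. The left side is therefore at least $4\|y\|^2/n$. Together with $\|x\|^2=\|y\|^2+\|Px\|^2$, this gives $P+Q\ge\nu I$ on $\mathbf 1^\perp$, where $\nu=\ell^2/(9n)$.

Apply Lemma 4 with $p=2$, $\Pi_1=P$, $\Pi_2=Q$ and $\varepsilon=\sqrt\nu$. Each of its two factors is realized by (10) with $\gamma=1-\varepsilon$. At most $C\sqrt n/\ell$ periods are needed, which amounts to at most $C\sqrt{\omega n}\log n$ rounds. ∎
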